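# The number of vertices of smallest convex tolerance regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex set of least volume that contains a given proportion of $n$ independent observations is a polytope. We ask how many vertices it has. We assume that the corresponding level set of the density is convex, with a $C^2$ boundary of positive curvature, and that the density crosses its level at a linear rate. Every nonsingular normal density qualifies. In the plane, random convex hulls suggest the order $n^{1/3}$, whereas the rate of convergence of the region suggests $n^{1/7}$. We prove that both are wrong: for an absolute constant $\varepsilon>0$, the number of vertices lies between $n^{1/7+\varepsilon}$ and $n^{1/3-\varepsilon}$ with probability tending to one. In dimension $k\ge4$, under the same assumptions, it has the convex hull order $n^{(k-1)/(k+1)}$.

*Key words and phrases.* Tolerance region, minimum volume set, excess mass, random polytope, affine length, empirical process.

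*AMS subject classification.* 62G15, 62G20, 60D05, 52A22.

## 1 Introduction

A nonparametric tolerance region is specified by the observations on its boundary. For the intervals of Wilks (1941) there are two of them. Di Bucchianico, Einmahl and Mushkudiani (2000) proposed to use the smallest set, within a given class, that contains a prescribed number of observations. They proved that this is asymptotically correct for ellipsoids, hyperrectangles and planar convex sets. In their simulations, with intervals and hyperrectangles, they improve the coverage by increasing the prescribed number by the number of boundary observations.

In dimension $k$, a hyperrectangle has at most $2k$ boundary observations and an ellipsoid has at most $k(k+3)/2$. For convex sets the number of boundary observations is the number $\nu_n$ of vertices of the region, and its order is not evident. In the plane there are two natural guesses.

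The first is $n^{1/3}$. The region is the convex hull of the observations it contains, and it converges to a level set of the density. The hull of the observations in a fixed smooth convex set has order $n^{1/3}$ vertices (Rényi and Sulanke (1963)). This is also the order of the longest convex chain in a sample (Ambrus and Bárány (2009), Bates and Sen (2026)).

The second is $n^{1/7}$. Convex estimators of level sets go back to Sager (1979) and Hartigan (1987), and their rate of convergence in the plane is $n^{-2/7}$; see Polonik (1995, 1997) and Tsybakov (1997). Order $n^{1/7}$ vertices are necessary and sufficient to approximate a smooth convex set with that accuracy. For the estimation of monotone functions, the analogous reasoning gives the right number of pieces (Groeneboom (2011)).

These results yield bounds of order $n^{1/7}$ and $n^{1/3}$ for $\nu_n$. We know of no sharper ones. The limit theory of minimum volume sets, such as that of Berthet and Einmahl (2020), concerns their size and position. We improve both exponents, and so show that neither guess is correct. Intermediate orders are known for convex hulls when a fractal structure is built into the boundary of the support (Thäle and Winter (2026)). Here they occur for normal data, and are produced by the minimization itself. We also show that the effect is absent in dimensions four and higher.

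The idea of the planar proof is as follows. Minimality forbids, with few exceptions, caps of the region that contain noticeably too few observations. Suppose that a piece of the boundary, after affine rescaling, is within $2^{-\ell}$ of a parabola or of a corner. Then it can be described by order $\ell$ binary digits, but it has order $\ell^2$ nearly independent caps. A union bound shows that this can occur at few scales only. A curve that is rarely close to a parabola loses affine length at a geometric rate, which gives the upper bound. A curve that is rarely close to a corner keeps splitting into curved pieces, which gives the lower bound.

The passage from irregularity at many scales to a strict inequality for an exponent is in the spirit of Aizenman and Burchard (1999). The count $\ell^2$ at a corner parallels the squared logarithm in the lower tail of the maximum of the Brownian sheet (Csáki, Khoshnevisan and Shi (2000)). The inequality for tangent triangles used in the upper bound goes back to Blaschke (1923).

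Section 2 fixes the setting and lists the known results that we use. The theorems are stated in Section 3 and proved in Section 4.

## 2 Preliminaries

Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^k$, $k\ge2$, with common law $P$ and density $f$. Write $V$ for volume and $N(B)$ for the number of observations in $B$. For sets $B$ and functions $u$ put
$$W(B)=N(B)-nP(B),\qquad W(u)=\sum_{i=1}^n u(X_i)-n\int u\,dP .$$

For an integer $m$ with $k+1\le m\le n$, let $A_n$ be a closed convex set of minimum volume subject to $N(A_n)\ge m$. Almost surely the sample is in general position. Then $A_n$ is the convex hull of the observations it contains, and the observations on its boundary are its $\nu_n$ vertices. Moreover,
$$N(B)\le m=N(A_n)\quad\text{for every convex }B\text{ with }V(B)\le V(A_n).\tag{1}$$
Indeed, if $N(B)>m$, take the observations in $B$ and delete an extreme one. The hull of the others contains at least $m$ observations and has volume less than $V(A_n)$.

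We assume throughout that the following conditions hold for some $\lambda>0$.

**C1)** The set $A_0=\{f\ge\lambda\}$ is a convex body whose boundary is $C^2$ and has everywhere positive Gaussian curvature, and $t_0=P(A_0)\in(0,1)$.

**C2)** With $\delta(x)$ the distance from $x$ to $\partial A_0$, there is $c_0>0$ such that
$$c_0\min\{\delta(x),1\}\le|f(x)-\lambda|\le\delta(x)/c_0,\qquad x\in\mathbb R^k .$$

These conditions imply that $f$ is bounded. They hold for every nonsingular normal distribution and every $t_0\in(0,1)$. After a change of location and scale we may assume that $\lambda=1$ and that $0$ is an interior point of $A_0$.

The letters $c,C$ denote positive *absolute* constants, which may change from line to line. The constants $c_f,C_f$, and those implied by $\lesssim$ and $\gtrsim$, may depend on $f$. We take $n$ large, and "w.h.p." means with probability tending to one. For $t>0$ put
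$$S_t=\{\delta\le t\},\qquad A_0^{t}=A_0\cup S_t,\qquad A_0^{-t}=\{x\in A_0:\delta(x)\ge t\}.$$
The last two sets are convex. Fix a ball $\mathbb B$ that contains the smallest axis-parallel box around $A_0^1$.

We use four known facts. Suprema over $K$ are over convex sets. They are unchanged if restricted to rational polytopes, so they are measurable.

**F1)** (Bronshtein (1976).) For $0<\eta\le1$ there are at most $\exp(C_f\eta^{-(k-1)/2})$ *brackets* $L\subset U$ with $V(U\setminus L)\lesssim\eta$, such that every convex $K\subset\mathbb B$ satisfies $L\subset\operatorname{int}K$ and $\overline K\subset U$ for one of them. The constants depend only on $\mathbb B$.

**F2)** (Ranga Rao (1962).) $\sup_K|W(K)|/n\to0$ almost surely.

**F3)** Let $k=2$. If $D$ is a Borel subset of a bounded convex set $T$ and $f\le b$ on $D$, then
$$\mathbb E\sup_K|W(K\cap D)|\le C\sqrt{nbV(T)}.\tag{2}$$
Also, for $s\ge n^{-2/3}$,
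$$\mathbb E\sup\{|W(K)-W(A_0)|:K\subset\mathbb B,\ V(K\triangle A_0)\le s\}\lesssim\sqrt n\,s^{1/4}.\tag{3}$$
These are the bracketing maximal inequalities (van der Vaart (1998), Corollary 19.35 and Lemma 19.36) with the entropy bound F1). The constant in (2) is absolute because an area preserving affine map takes $T$ into a disc of area $4V(T)$.

**F4)** (Talagrand (1996), in the form of Klein and Rio (2005).) Let $Z=\sup_uW(u)$, where $u$ runs over a countable class with $|u|\le1$ and $n\int u^2dP\le\sigma^2$. Then
$$\mathbb P\{|Z-\mathbb EZ|\ge x\}\le2\exp\Big(-\frac{cx^2}{\sigma^2+\mathbb EZ+x}\Big),\qquad x>0.$$

Finally, let $k=2$. By C1), each point of $\partial A_0$ lies on a circle inside $A_0$ and on a circle enclosing $A_0$, with radii that do not depend on the point. Comparison with these circles gives the following for small $t$.

**G1)** Segments in $S_t$ have length $\lesssim\sqrt t$. Hence a star-shaped subset of $S_t$ lies in a rectangle with sides $\lesssim\sqrt t$ and $\lesssim t$.

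**G2)** If a half-plane $H$ meets $A_0^{-2t}$, then $V(H\cap A_0^{-t})\gtrsim t^{3/2}$.

**G3)** If $z$ is at distance $3t$ from $A_0$, then $V\big(\operatorname{conv}(A_0^{-t}\cup\{z\})\setminus A_0^t\big)\gtrsim t^{3/2}$.

## 3 Main results

The number $m$ may depend on the data. The tolerance regions of Di Bucchianico, Einmahl and Mushkudiani (2000) have $m=\lceil nt_0+a\sqrt n\,\rceil$ for a fixed $a$, which both theorems allow.

**Theorem 1** *There is an absolute constant $\varepsilon>0$ with the following property. If $k=2$, conditions C1) and C2) hold, and $m=nt_0+O_{\mathbb P}(n^{5/7})$, then*
$$\lim_{n\to\infty}\mathbb P\big\{n^{1/7+\varepsilon}\le\nu_n\le n^{1/3-\varepsilon}\big\}=1.$$

The convex hull of $n$ uniform points in a smooth body in $\mathbb R^k$ has order $n^{(k-1)/(k+1)}$ vertices (see Bárány and Larman (1988)). From dimension four on, minimizing the volume leaves this order unchanged.

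**Theorem 2** *If $k\ge4$, conditions C1) and C2) hold, and $m=nt_0+O_{\mathbb P}(\sqrt n)$, then there are constants $0<c_f<C_f<\infty$ such that*
$$\lim_{n\to\infty}\mathbb P\big\{c_f\,n^{(k-1)/(k+1)}\le\nu_n\le C_f\,n^{(k-1)/(k+1)}\big\}=1.$$

**Remark 1** Since $m$ may be random, Theorem 1 also applies after $m$ has been increased by the number of boundary observations. It also applies to the planar excess mass set of Hartigan (1987), which maximizes $N(A)-n\lambda V(A)$ over closed convex $A$. That set has minimum area for its own count, and we check after Lemma 1 that this count is $nt_0+O_{\mathbb P}(n^{5/7})$.

**Remark 2** The proof gives a very small $\varepsilon$. We do not prove that $\log\nu_n/\log n$ converges in the plane. For $k=3$ the upper bound of Theorem 2 holds with the same proof, but we do not obtain a matching lower bound.

## 4 Proofs

Until the proof of Theorem 2 we work under the assumptions of Theorem 1. Put
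$$h=n^{-8/35}\log n,\qquad\tau_+=n^{-4/7},\qquad\tau_-=n^{-3/5}.$$
The first lemma collects estimates of a standard kind.

**Lemma 1** *W.h.p. the following hold.*

(i) *$V(A_n\triangle A_0)\le n^{-2/7}\log n$ and $A_0^{-h}\subset A_n\subset A_0^h$.*

(ii) *$|W(K)|\lesssim\sqrt{nV(K)\log n}+\log n$ for all convex $K\subset\mathbb B$.*

**Proof** (i) Define
$$\mathcal E(A)=\int_{A\triangle A_0}|f-1|=t_0-P(A)+V(A)-V(A_0).\tag{4}$$
By C2) and $V(S_t)\lesssim t$ for $t\le1$, we have $\mathcal E(A)\gtrsim\min\{V(A\triangle A_0),1\}^2$.

Let $B_n$ be the smallest dilate of $A_0$ that contains $m$ observations. The dilates are nested, so $P(B_n)=m/n+O_{\mathbb P}(n^{-1/2})$. By C2), $V(B_n\triangle A_0)=O_{\mathbb P}(n^{-2/7})$ and $\mathcal E(B_n)=O_{\mathbb P}(n^{-4/7})$. Since $V(A_n)\le V(B_n)$ and $N(A_n)=N(B_n)$,
$$n\mathcal E(A_n)\le n\mathcal E(B_n)+W(A_n)-W(B_n).\tag{5}$$
By F2), $V(A_n\triangle A_0)\to0$ in probability. For convex bodies this implies convergence in the Hausdorff metric (Shephard and Webster (1965)), so $A_n\subset\mathbb B$ w.h.p.

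For every fixed $\eta>0$,
$$\sup_{K\subset\mathbb B}\big\{|W(K)-W(A_0)|-\eta nV(K\triangle A_0)^2\big\}=O_{\mathbb P}(n^{3/7}).\tag{6}$$
Indeed, consider the sets with $2^{j-1}<n^{2/7}V(K\triangle A_0)\le2^j$. By (3) and Markov's inequality, the expression in braces is positive for one of them with probability $\lesssim\eta^{-1}2^{j/4}4^{-j}$, which is summable in $j$. The sets with $n^{2/7}V(K\triangle A_0)$ bounded are covered directly by (3).

Taking $\eta$ small, we obtain $\mathcal E(A_n)=O_{\mathbb P}(n^{-4/7})$ from (5) and (6). This gives the first claim.

Now let $t=h/6$. If $A_n\not\supset A_0^{-2t}$, then some half-plane disjoint from $A_n$ meets $A_0^{-2t}$, and G2) gives $\mathcal E(A_n)\gtrsim t^{5/2}$. If $A_n\supset A_0^{-2t}$ but $A_n\not\subset A_0^{6t}$, then G3), applied with $2t$, gives the same bound. Since $n^{4/7}t^{5/2}\to\infty$, w.h.p. neither case occurs.

(ii) Each convex $K\subset\mathbb B$ lies in a triangle $T$ with $V(T)\lesssim V(K)+1/n$ whose vertices belong to a fixed bounded part of the grid $n^{-1}\mathbb Z^2$. To see this, enclose the $2/n$-neighbourhood of $K$ in a triangle of comparable area and diameter, and round its vertices. There are $\lesssim n^6$ such triangles. For each of them, (2) and F4) give
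$$\sup_K|W(K\cap T)|\lesssim\sqrt{nV(T)\log n}+\log n$$
with probability at least $1-n^{-7}$. □

The excess mass set $\hat A$ of Remark 1 satisfies (5) with $\hat A$ and $A_0$ in place of $A_n$ and $B_n$. The same argument gives $V(\hat A\triangle A_0)=O_{\mathbb P}(n^{-2/7})$, and hence, by (2), $N(\hat A)=nt_0+O_{\mathbb P}(n^{5/7})$.

A *cap* is a nonempty intersection of $A_n$ with an open half-plane. A cap $K$ is *sparse* if
$$\tau_-\le V(K)\le\tau_+\quad\text{and}\quad W(K)\le-\tfrac1{40}\sqrt{nV(K)}.$$
A cap is *stable* if it has area at most $\tau_+$ and contains no sparse cap.

Since $\tau_+=o(h^{3/2})$, Lemma 1(i) and G2) show that a cap of area at most $\tau_+$ misses $A_0^{-2h}$. With G1) we obtain that, w.h.p.,
$$\text{every cap of area at most }\tau_+\text{ lies in }S_{2h}\text{ and has diameter}\lesssim\sqrt h.\tag{7}$$

**Lemma 2** *W.h.p. every family of pairwise disjoint sparse caps has fewer than $n^{2/15}$ members.*

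**Proof** Work on the event of Lemma 1. Suppose that $K_1,\dots,K_r$ are disjoint sparse caps, where $r=\lceil n^{2/15}\rceil$. We remove them and restore the lost area at a single place.

The set $A'=A_n\setminus\bigcup K_i$ is closed and convex, and $A_0^{-2h}\subset A'\subset A_0^h$. The lost area is $s=\sum V(K_i)\le r\tau_+=o(h^{3/2})$. Move a point $z$ from $0$ to the boundary of $A_0^{6h}$ along a segment. By G3) and continuity, at some position the set $A''=\operatorname{conv}(A'\cup\{z\})$ has area $V(A_n)$.

The set $A''\setminus A'$ lies in $S_{6h}$ and is star-shaped about $z$. By G1) it lies in a rectangle $R$ of area $\lesssim h^{3/2}$. Applying Lemma 1(ii) to $A''\cap R$ and $A'\cap R$ gives
$$|W(A''\setminus A')|\lesssim\sqrt{nh^{3/2}\log n}=n^{23/70}(\log n)^{5/4}.$$
Put $\Sigma=\sum_i\sqrt{nV(K_i)}$, so that $\Sigma\ge r\sqrt{n\tau_-}\ge n^{1/3}$. As $|f-1|\lesssim h$ on $S_{6h}$,
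$$N(A'')-N(A_n)=N(A''\setminus A')-\sum_iN(K_i)\ge\frac{\Sigma}{40}-C_fhns-C_fn^{23/70}(\log n)^{5/4}.$$
Here $hns\le h\sqrt{n\tau_+}\,\Sigma=n^{-1/70}(\log n)\,\Sigma$, and $23/70<1/3$. So the right side is positive, which contradicts (1). □

We next define what it means for the boundary to be close to a corner or to a parabola. Let $\Xi=[-1,1]^2$. A *frame* is an invertible affine map $\phi$ of the plane, and $|\phi|$ is the absolute value of its determinant. The two *models* are
$$Q=[0,\infty)^2\qquad\text{and}\qquad Q=\{(x,y):y\ge x^2\}.$$
We call $A_n$ *$\ell$-simple in $\phi$* if, for one of the models, every point of $\Xi\cap(\phi^{-1}A_n\,\triangle\,Q)$ is within distance $2^{-\ell}$ of $\partial Q$.

Given a model and $\ell$, let $Q^+$ be the set of points within distance $2^{1-\ell}$ of $Q$. Let $Q^-$ be the set of points of $Q$ at distance more than $2^{1-\ell}$ from $\partial Q$. The following lemma supplies order $\ell^2$ nearly uncorrelated caps.

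**Lemma 3** *For each model and each sufficiently large integer $\ell$ there are open half-planes $H_1,\dots,H_M$, with $\ell^2/100\le M\le\ell^2$, such that the sets $B_i^\pm=Q^\pm\cap H_i$ have the following properties.*

(a) *$B_i^+\subset\frac12\Xi$ and $2^{-\ell/2}\le V(B_i^-)\le V(B_i^+)\le2V(B_i^-)$.*

(b) *$B_i^+\setminus B_i^-$ is covered by finitely many bounded convex sets $T$ with $\sum_T\sqrt{V(T)}\le C2^{-\ell/8}\sqrt{V(B_i^-)}$.*

(c) *The function $g=\sum_iV(B_i^-)^{-1/2}1_{B_i^+}$ satisfies $\int g\le C$, $\int g^2\le CM$ and $\sup g\le C2^{\ell/8}$.*

**Proof** Put $\eta=2^{-\ell}$. For the quadrant, take the half-planes $\{x/a+y/b<1\}$ with $a,b\in\{2^{-2},2^{-3},\dots,2^{-\lfloor\ell/8\rfloor}\}$. Since $a,b\ge\eta^{1/8}$, both sets $B^\pm$ have area $(1+o(1))ab/2$ as $\ell\to\infty$, and they lie in $[-2a,2a]\times[-2b,2b]$. Their difference is covered by two rectangles of area $C\eta$. This gives (a) and (b).

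Moreover $g(x,y)\le2G(x)G(y)$, where $G=\sum_aa^{-1/2}1_{[-2a,2a]}$. Property (c) follows from $\int G\le C$, $\sup G\le C2^{\ell/16}$ and
$$\int G^2=4\sum_{a,a'}\frac{\min(a,a')}{\sqrt{aa'}}\le C\ell .$$

For the parabola, let $M=\ell^2$ and $w=1/(20M)$. Let $H_i$ be the half-plane below the line through the points of the parabola with abscissae $4iw\pm w$. Both sets $B_i^\pm$ have area $(1+o(1))4w^3/3$. The sets $B_i^+$ lie in $\frac12\Xi$ and in the disjoint strips $|x-4iw|<2w$. This gives (a) and (c). The difference $B_i^+\setminus B_i^-$ is covered by $C\eta^{-1/2}$ parallelograms of width $\sqrt\eta$ and vertical thickness $C\eta$. Hence $\sum_T\sqrt{V(T)}\le C\eta^{1/4}$, which gives (b). □

Let $\ell_0$ be a large absolute constant, to be fixed in Lemma 5. A *chain* is a sequence $(\phi_j,\ell_j)_{j=1}^d$ of frames and integers $\ell_j\ge\ell_0$ such that
$$\phi_{j+1}(0,0),\ \phi_{j+1}(1,0),\ \phi_{j+1}(0,1)\in\phi_j(5\Xi)\qquad(j<d),\tag{8}$$
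$$|\phi_1|\le\tau_+,\qquad|\phi_{j+1}|\le2^{-\ell_j}|\phi_j|\quad(j<d),\qquad2^{-\ell_d}|\phi_d|\ge\tau_-.\tag{9}$$
It follows that $2^{-\ell_j}|\phi_j|\ge\tau_-$ for all $j$, and that $d\le\sum\ell_j\le\log_2n$. The next lemma shows that a whole chain can be described by $C\log n$ digits.

**Lemma 4** *There is a nonrandom list of at most $n^C$ sequences $(\psi_j,\ell_j)_{j=1}^d$ of frames and integers with the following property. For each chain with $\phi_1(\Xi)\subset\mathbb B$, some sequence in the list has the same $d$ and $\ell_j$ and satisfies*
$$\|\phi_j^{-1}\psi_j(z)-z\|\le2^{-\ell_j}\qquad(z\in\Xi,\ 1\le j\le d).\tag{10}$$

**Proof** Let $\phi_0=\psi_0$ be a fixed frame with $\phi_0(\Xi)\supset\mathbb B$. Put $u_j=\lceil\log_2(|\phi_{j-1}|/|\phi_j|)\rceil$. These are positive integers with sum at most $2\log_2n$. So there are at most $n^3$ possibilities for $d$, $(\ell_j)$ and $(u_j)$ together.

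Suppose that $\psi_{j-1}$ has been chosen. By (8) and the previous instance of (10), the affine map $\chi=\psi_{j-1}^{-1}\phi_j$ has coefficients bounded by $C$, and $|\chi|\ge c2^{-u_j}$. The inverse of its linear part therefore has norm at most $C2^{u_j}$.

Round the six coefficients of $\chi$ to multiples of $c2^{-u_j-\ell_j}$, with $c$ small, to obtain $\chi'$. Put $\psi_j=\psi_{j-1}\chi'$. Then $\phi_j^{-1}\psi_j=\chi^{-1}\chi'$ satisfies (10). The number of possible outcomes of all the roundings is at most $\prod_j(C2^{u_j+\ell_j})^6\le n^C$. □

Both halves of Theorem 1 follow from the next lemma.

**Lemma 5** *There are absolute constants $\ell_0$ and $C_0$ such that w.h.p. the following holds. Let $K^*$ be a stable cap and let $(\phi_j,\ell_j)_{j=1}^d$ be a chain. Suppose that, for every $j$, the set $A_n$ is $\ell_j$-simple in $\phi_j$ and $A_n\cap\phi_j(\Xi)\subset K^*$. Then*
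$$\sum_{j=1}^d\ell_j^2\le C_0\log n .$$

**Proof** *Step 1: an estimate for fixed sets.* A *system* is a sequence from the list of Lemma 4, together with a choice of model for each $j$, such that $1/2\le f\le2$ on every $\psi_j(\frac12\Xi)$ and
$$|\psi_1|\le2\tau_+,\qquad|\psi_{j+1}|\le4\cdot2^{-\ell_j}|\psi_j|,\qquad2^{-\ell_j}|\psi_j|\ge\tau_-/2 .$$
There are at most $n^C$ systems. Fix one.

For each $j$, Lemma 3 gives $M_j$ pairs of sets and a function $g_j$. Map these pairs by $\psi_j$, and list all the resulting pairs as $B_\alpha^-\subset B_\alpha^+$, $1\le\alpha\le M$, where now $M=\sum_jM_j$. Put $\sigma_\alpha^2=nV(B_\alpha^-)$ and
$$Y=\sum_\alpha\frac{\max\{-W(B_\alpha^-),0\}}{\sigma_\alpha},\qquad Z=\sum_\alpha\frac{\sup_KW\big(K\cap(B_\alpha^+\setminus B_\alpha^-)\big)}{\sigma_\alpha}.$$
Each supremum in $Z$ is nonnegative, since $K$ may be empty.

We have $\sigma_\alpha^2\ge n^{2/5}/2$ and $\sigma_\alpha^2/2\le nP(B_\alpha^-)\le2\sigma_\alpha^2$. Also $P(B_\alpha^-)\to0$ uniformly. The negative part of a centred normal variable with variance $1/2$ has mean $(4\pi)^{-1/2}>1/4$. So the normal approximation to the binomial law gives $M/4\le\mathbb EY\le2M$.

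Partition each $B_\alpha^+\setminus B_\alpha^-$ according to the cover in Lemma 3(b), and apply (2) to the pieces. This gives $\mathbb EZ\le C2^{-\ell_0/8}M$. Fix $\ell_0\ge10$ so large that Lemma 3 applies and $\mathbb EZ\le M/20$.

Both $Y$ and $Z$ are suprema of $W(u)$ over functions with $|u|\le\Gamma$, where
$$\Gamma=\sum_\alpha\sigma_\alpha^{-1}1_{B_\alpha^+}=\sum_j(n|\psi_j|)^{-1/2}\,g_j\circ\psi_j^{-1}.$$
Since $M\le(\log_2n)^2$, we have $\Gamma\le1$. Since $\sum_{i>j}(|\psi_i|/|\psi_j|)^{1/2}\le C2^{-\ell_j/2}$, Lemma 3(c) gives
$$n\int\Gamma^2dP\le2\sum_j\int g_j^2+4\sum_{j<i}\Big(\frac{|\psi_i|}{|\psi_j|}\Big)^{1/2}\sup g_j\int g_i\le CM.$$
By F4), with probability at least $1-4e^{-cM}$ both $Y$ and $Z$ are within $M/20$ of their means. In that case
$$Y>Z+M/20.\tag{11}$$
By a union bound there is an absolute constant $C_1$ such that, w.h.p., (11) holds for every system with $M\ge C_1\log n$.

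*Step 2: a chain as in the lemma violates (11).* Both models contain a fixed disc in $\Xi$ that is at distance at least $1/10$ from their boundaries. Its image under $\phi_j$ lies in $K^*$. By (7), $\phi_j(\Xi)$ therefore lies within distance $C_f\sqrt h$ of $\partial A_0$, where $1/2\le f\le2$.

Choose $(\psi_j)$ by Lemma 4. By (10), $\psi_j(\frac34\Xi)\subset\phi_j(\Xi)$ and $1/2\le|\psi_j|/|\phi_j|\le2$. With the models for which $A_n$ is simple, we thus obtain a system.

Fix $j$. By simplicity and (10),
$$Q^-\cap\tfrac34\Xi\ \subset\ \psi_j^{-1}A_n\cap\tfrac34\Xi\ \subset\ Q^+ .$$
For each half-plane $H_i$ of Lemma 3, the convex set $\psi_j^{-1}A_n\cap H_i$ consequently meets $\frac12\Xi$ and misses $\frac34\Xi\setminus\frac12\Xi$. So it lies in $\frac12\Xi$. Thus, for the corresponding index $\alpha$, the cap $K_\alpha=A_n\cap\psi_j(H_i)$ satisfies
$$B_\alpha^-\subset K_\alpha\subset B_\alpha^+,\qquad K_\alpha\subset K^*.$$

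Its area is at most $\tau_+$ and at least $2^{-\ell_j/2}|\psi_j|\ge\tau_-$. As $K^*$ is stable, $K_\alpha$ is not sparse, so $W(K_\alpha)\ge-\sigma_\alpha/20$. Hence
$$-W(B_\alpha^-)\le\sigma_\alpha/20+W(K_\alpha\setminus B_\alpha^-).$$
It follows that $Y\le Z+M/20$. Therefore $M<C_1\log n$, and $\sum\ell_j^2\le100M$ completes the proof. □

For an arc $\gamma$ of $\partial A_n$, let $\tau(\gamma)=V(\operatorname{conv}\gamma)$. This depends continuously on the endpoints. If $0<\tau(\gamma)<V(A_n)$, then $\operatorname{conv}\gamma$ without its chord is a cap, which we call the cap of $\gamma$. Non-overlapping arcs have disjoint caps. Put
$$\Lambda=\lfloor(\log_2n)/105\rfloor,\qquad\text{so that }\ 2^{-3\Lambda}\tau_+\ge\tau_- .$$
In the next two proofs we work on the events of Lemmas 1, 2 and 5.

**Proof of Theorem 1: the lower bound** Going round $\partial A_n$, cut it into $r$ arcs, with $\tau=\tau_+$ for all but the last and $\tau\le\tau_+$ for the last. Their endpoints span a polygon $\Pi$ with $V(A_n\setminus\Pi)\le r\tau_+$. By C1), every convex polygon with at most $r$ vertices has $V(\Pi\triangle A_0)\gtrsim r^{-2}$ (see Ludwig (1999)). Hence
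$$r^{-2}\lesssim n^{-2/7}\log n+r\tau_+,$$
and so $r\gtrsim n^{1/7}(\log n)^{-1/2}$. Since $2/15<1/7$, Lemma 2 shows that at least $n^{1/7}/\log n$ of the arcs have a stable cap of area $\tau_+$. It suffices to show that each such arc $\gamma_0$ has at least $n^c$ vertices in its relative interior.

Split $\gamma_0$ into two subarcs with equal values of $\tau$, which is possible by continuity. Repeat this with every arc for which $\tau\ge2^{-\Lambda}\tau_+$. Each splitting at least halves $\tau$.

Consider any path $\gamma_0\supset\gamma_1\supset\dots\supset\gamma_D$ from the root to a leaf of the resulting binary tree. Write $\tau_i=\tau(\gamma_i)$ and
$$v_i=\min\{\Lambda,\log_2(\tau_i/\tau_{i+1})\},\qquad0\le i<D,$$
with $v_i=\Lambda$ if $\tau_{i+1}=0$. Then $D\le\Lambda+1$ and $\sum v_i\ge\Lambda$.

We claim that the indices with $\ell_i:=\lfloor v_i\rfloor-3\ge\ell_0$ give a chain to which Lemma 5 applies. For such an index, let $p,q$ be the endpoints of $\gamma_i$ and let $s$ be its splitting point. Let $\phi_i$ map $(0,0),(3,0),(0,3)$ to $s,p,q$. The triangle $spq$ has area $\tau_i-2\tau_{i+1}\ge\tau_i/2$. Hence $9/2\le\tau_i/|\phi_i|\le9$.

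In the coordinates of this frame, the hull of the subarc from $s$ to $p$ has area at most $9\cdot2^{-v_i}$. By convexity it lies in $\{x\ge0,\ y\le0,\ x+y\le3\}$. A point $(x,y)$ of it spans a triangle of area $3|y|/2$ with $s$ and $p$, so $|y|\le6\cdot2^{-v_i}\le2^{-\ell_i}$. The symmetric statement holds for the other subarc.

Since $\Xi\subset\{x+y<3\}$, it follows that $A_n$ is $\ell_i$-simple in $\phi_i$, with the quadrant as model, and that $A_n\cap\phi_i(\Xi)$ lies in the cap of $\gamma_0$. Also $\operatorname{conv}\gamma_i\subset\phi_i(5\Xi)$, which gives (8). For a later such index $i'$ we have
$$|\phi_{i'}|\le\tfrac29\tau_{i+1}\le2^{1-v_i}|\phi_i|\le2^{-\ell_i}|\phi_i|.$$
Finally, $|\phi_i|\le\tau_+$ and $2^{-\ell_i}|\phi_i|\ge2^{-2\Lambda}\tau_+/9\ge\tau_-$. This gives (9) and proves the claim.

By Lemma 5, $\sum v_i^2\le4C_0\log n+(\ell_0+3)^2D\le C\log n$. The Cauchy–Schwarz inequality now gives
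$$\Lambda^2\le\Big(\sum v_i\Big)^2\le CD\log n .$$
So every leaf has depth $D\ge c\log n$. Hence $\gamma_0$ contains at least $n^c$ non-overlapping arcs with $\tau>0$, and each of them has a vertex of $A_n$ in its relative interior. □

**Proof of Theorem 1: the upper bound** A *flag* is a point of $\partial A_n$ together with an outer unit normal at that point. The flags form a closed curve. A *node* is an interval of this curve along which the normal turns by at most $\pi/2$.

The chord of a node and the supporting lines at its two ends bound a triangle, possibly degenerate, which contains the corresponding arc. Its area $\Delta$ depends continuously on the two flags. So every node can be split into two nodes whose triangles have the same area $\rho\Delta$. These triangles lie in the original one.

Suppose $\Delta>0$, and let the triangle have chord $pq$ and apex $o$. The supporting line at the splitting point $s$ passes through points $p'=p+a_1(o-p)$ and $q'=o+a_2(q-o)$, with $s=p'+a_3(q'-p')$ and $a_1,a_2,a_3\in[0,1]$. The new triangles have areas $a_1a_2a_3\Delta$ and $(1-a_1)(1-a_2)(1-a_3)\Delta$. Therefore
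$$\rho^2=\prod_{i=1}^3a_i(1-a_i)\le\frac1{64}.\tag{12}$$
Thus splitting never increases the sum of the values $\Delta^{1/3}$. Moreover, $\rho$ is close to $1/8$ only if all the $a_i$ are close to $1/2$.

Start with four nodes whose end normals are the coordinate directions. Their triangles lie in $\mathbb B$. Split repeatedly. By (12), the arc of any node is covered by $C(1+(n\Delta)^{1/3})$ triangles of area at most $1/n$. So, by Lemma 1(ii),
$$\text{the arc of a node contains}\ \lesssim\big(1+(n\Delta)^{1/3}\big)\log n\ \text{ vertices}.\tag{13}$$

Also by (12), there is a generation with $\lesssim\tau_+^{-1/3}$ nodes, all with $\Delta\le\tau_+$. Call these nodes *roots*. A root is *good* if its arc has $\tau=0$ or has a stable cap. By Lemma 2 fewer than $n^{2/15}$ roots are not good. By (13), together they contain $\lesssim n^{2/15+1/7}\log n$ vertices, and $2/15+1/7<1/3$. It remains to treat the good roots.

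Fix an integer $\ell\ge\ell_0$, to be chosen below. For a node with $\Delta>0$, let the frame $\phi$ map $(-2,4),(0,-4),(2,4)$ to $p,o,q$. Then $|\phi|=\Delta/16$.

Consider the splittings that produce the next $\ell$ generations of this node. If all their parameters equal $1/2$, then the resulting $2^\ell$ triangles are, in this frame, the tangent triangles of the parabola $y=x^2$ over intervals of length $4\cdot2^{-\ell}$. On them $|y-x^2|\le4\cdot4^{-\ell}$. By (12) and continuity there is $\vartheta\in(0,1/2)$, depending only on $\ell$, such that $|y-x^2|\le2^{-\ell}$ on the resulting triangles whenever all these splittings satisfy
$$2\rho^{1/3}\ge1-\vartheta.\tag{14}$$
In that case we call the node *parabolic*.

In its frame, the arc of a parabolic node is a convex graph over $[-2,2]$ that lies in these triangles, and $\Xi$ lies below its chord. So, for a parabolic node descending from a root or equal to it, $A_n$ is $\ell$-simple in $\phi$ and $A_n\cap\phi(\Xi)$ lies in the cap of the root.

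If a node with $\Delta>0$ is not parabolic, take a splitting of the earliest generation that violates (14). The node being split there has a triangle of area at least $4^{-3\ell}\Delta$. Summing over the descendants $\ell$ generations down, we therefore get
$$\sum(\Delta')^{1/3}\le\beta\,\Delta^{1/3},\qquad\beta=1-\vartheta4^{-\ell}<1.\tag{15}$$
Nodes with $\Delta=0$ count as not parabolic, and they satisfy (15) trivially.

Fix a good root and let $J=\lfloor\Lambda/(6\ell)\rfloor$. Call its descendants $J\ell$ generations down *leaves*. There are at most $2^{\Lambda/6}$ of them. Those with $\Delta<2^{-\Lambda}\tau_+$ contribute at most $2^{-\Lambda/6}\tau_+^{1/3}$ to the sum of $\Delta^{1/3}$ over the leaves.

For any other leaf, consider its parabolic ancestors in generations $0,\ell,\dots,(J-1)\ell$, counted from the root. Their frames form a chain with all $\ell_j=\ell$. Indeed, (8) holds because the triangles are nested and each contains the images of $(0,0),(1,0),(0,1)$ under its own frame. Condition (9) follows from (12) and $2^{-\ell-4-\Lambda}\tau_+\ge\tau_-$.

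By Lemma 5 there are at most $C_0\ell^{-2}\log n$ such ancestors. Since $J\sim(\log_2n)/(630\ell)$, we can fix the absolute constant $\ell$ so that this number is at most $J/2$.

Let $b$ be the number of non-parabolic ancestors of a leaf in these $J$ generations. Induction with (12) and (15) gives $\sum_{\rm leaves}\beta^{-b}\Delta^{1/3}\le\tau_+^{1/3}$. We have just shown that $b\ge J/2$ whenever $\Delta\ge2^{-\Lambda}\tau_+$. Hence
$$\sum_{\rm leaves}\Delta^{1/3}\le\big(\beta^{J/2}+2^{-\Lambda/6}\big)\tau_+^{1/3}\le n^{-c}\tau_+^{1/3}.$$
By (13), the number of vertices in all good roots together is
$$\lesssim\tau_+^{-1/3}\big(2^{\Lambda/6}+n^{-c}(n\tau_+)^{1/3}\big)\log n\le\big(n^{4/21+1/630}+n^{1/3-c}\big)\log n .$$
As $c$ is absolute, this completes the proof of Theorem 1. □

**Proof of Theorem 2** Put $v_n=n^{(k-1)/(k+1)}$. The argument leading to (5), combined with F2), is valid in every dimension. It shows that $A_n\subset\mathbb B$ w.h.p.

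For the upper bound, apply F1) with $\eta=v_n/n$. There are at most $e^{C_fv_n}$ shells $U\setminus L$, and each has expected count $\lesssim v_n$. By Chernoff's inequality and a union bound, w.h.p. all of them contain $\lesssim v_n$ observations. One of them contains every vertex of $A_n$.

For the lower bound we first show that
$$W(A_n)\gtrsim v_n\quad\text{w.h.p.}\tag{16}$$
The dilate $B=(1+n^{-1/2}\log n)A_0$ contains at least $m$ observations w.h.p. By C1), half-spaces cut from $B$ a family of $\gtrsim v_n$ disjoint pieces of volume $1/n$. Each piece is free of observations with probability $\gtrsim1$, and these events are pairwise negatively correlated. By Chebyshev's inequality, w.h.p. $\gtrsim v_n$ pieces are empty. The hull of the observations in $B$ avoids them, so
$$V(A_n)\le V(A_0)+C_fn^{-1/2}\log n-c_fv_n/n.$$
Since $k\ge4$, we have $\sqrt n\log n=o(v_n)$. By (4) and $\mathcal E\ge0$, we also have $P(A_n)\le t_0+V(A_n)-V(A_0)$. Together with $N(A_n)=m$ this proves (16).

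We now show that a polytope with few vertices cannot satisfy (16). Fix a small $b>0$; the implied constants below do not depend on $b$. Put $v=\lfloor bv_n\rfloor$ and $\eta=v^{-2/(k-1)}$. Then
$$n\eta/v\sim b^{-(k+1)/(k-1)},\qquad\sqrt{n\eta v}\sim b^{(k-3)/(2k-2)}v_n.$$
For $0\le i\le I=\lfloor\log_2(1/\eta)\rfloor$, choose a bracket $(L_i,U_i)$ for $A_n$ from F1) at level $2^i\eta$. Put $L_{I+1}=\emptyset$.

We have $P(L_i\triangle L_{i+1})\lesssim2^i\eta$, and the pair $(L_i,L_{i+1})$ takes at most $\exp(C_fv2^{-i(k-1)/2})$ values. Put $x_i=v2^{-i(k-1)/2}+\log n$. Bernstein's inequality and a union bound give, w.h.p.,
$$|W(L_0)|\lesssim\sum_{i=0}^I\Big(\sqrt{n2^i\eta x_i}+x_i\Big)\lesssim\sqrt{n\eta v}+v+\sqrt{n\log n}.\tag{17}$$
The last step uses $k>3$.

Next fix a shell $S=U\setminus L$ at level $\eta$ and a set of $j\le v$ indices. Let $\Pi$ be the hull of the observations with these indices. Condition on them and apply Bernstein's inequality to the others. For $0<t\le n\eta$, the probability that the $j$ observations all lie in $S$ and that $W(\Pi\cap S)\ge v+t$ is then at most $P(S)^j\exp(-c_ft^2/(n\eta))$. Summing over shells and index sets gives at most
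$$(C_fn\eta/v)^v\exp\big(-c_ft^2/(n\eta)\big).$$
This tends to zero if $t=C_f\sqrt{n\eta v\log(1/b)}$ with a large enough constant. For small $b$ this choice satisfies $t\le n\eta$.

The vertices of $A_n$ lie in $U_0\setminus L_0$, and $W(A_n)=W(L_0)+W\big(A_n\cap(U_0\setminus L_0)\big)$. So, w.h.p., $\nu_n\le v$ implies
$$W(A_n)\lesssim\Big(b^{(k-3)/(2k-2)}\sqrt{\log(1/b)}+b+o(1)\Big)v_n .$$
For small $b$ this contradicts (16). Hence $\nu_n>v$ w.h.p. □
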